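# Kernel Dependence Maximization Learns Classes That InfoNCE Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well self-supervised learning with the Hilbert-Schmidt Independence Criterion (SSL-HSIC) recovers semantic classes. Spectral guarantees for contrastive learning pay for every positive pair whose views have different labels. We prove that SSL-HSIC with the inverse multiquadric kernel pays mainly for those pairs that stay together inside small sets. The guarantee holds for arbitrary augmentations and any output dimension $d\ge2$, and uses a linear classifier built from one label per class. Suppose there are $m$ roughly balanced classes of connectivity $h$, and label-changing pairs escape small sets with exponent $\kappa<1/2$. In fixed dimension, every sufficiently accurate minimizer then has error $O(m^{-\kappa}/h)$. This rate is minimax optimal, even against learners that query any fixed number of labels. On a family of distributions where this error tends to zero, every minimizer of the standard InfoNCE loss is independent of the class. SSL-HSIC can therefore learn strictly more than the loss it was introduced to explain.

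## 1 Introduction

A central aim of self-supervised learning is to turn unlabeled images into features from which a linear model can read off semantic classes. Contrastive methods pull together two augmented views of an image and push apart views of different images [2, 3]. Their InfoNCE loss was derived from mutual information. However, mutual information is blind to the arrangement of the features, so it cannot explain why classes become linearly separable [4].

Li, Pogodin, Sutherland and Gretton [1] proposed kernel dependence as the missing principle. Their SSL-HSIC loss rewards dependence between features and image identity, and penalizes the square root of the features' dependence on themselves. They showed that InfoNCE approximates a loss of this type. This leaves two questions. Does maximizing kernel dependence actually produce linearly separable classes? And does it achieve anything that InfoNCE does not?

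We answer both positively. The standard guarantee, due to HaoChen et al. [5], has the form $\varepsilon/h$. Here $\varepsilon$ is the probability that a positive pair changes label, and $h$ measures connectivity within classes. The bound is vacuous once $\varepsilon\gtrsim h$, and with reason: a nuisance feature such as color can then be more correlated across views than the class is.

Correlation, however, is not all that distinguishes a class from a nuisance. One class among many is a *small set* in which both views often remain. A continuous nuisance can be strongly correlated and still have no such sets. We show that SSL-HSIC exploits this difference, at the optimal rate.

This paper makes three contributions:

- We prove a one-shot linear classification guarantee for SSL-HSIC under arbitrary augmentations (Theorem 3.1), with a matching lower bound for all learners (Theorem 3.2).
- We give distributions on which SSL-HSIC has vanishing error, while InfoNCE and the spectral contrastive loss perform exactly at chance (Theorem 3.3).
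- We extend the guarantee to the mini-batch random-feature objective, and show that it relies on both a heavy-tailed kernel and a regularization weight of order at least $\sqrt d$.

## 2 Background

### 2.1 Self-supervised learning

Early guarantees assume that views are independent given the class [7]. Later work replaces this by expansion within classes [6], augmentation overlap [8], or a restricted encoder class [9]. The closest result to ours is [5], which analyzes a loss whose minimizers are top eigenfunctions of the augmentation graph. In our setting it gives error $O(\varepsilon/h)$ with an output dimension of order $m$, and it does not require balanced classes. Top eigenfunctions are optimal for least-squares prediction of approximately invariant targets [10]. Their weakness is that competing features can suppress the class [11, 12].

Several of our ingredients come from other areas. Dependence maximization was linked to clustering in [15], and heavy-tailed similarities were used for contrastive visualization in [16]. Graphs with many large eigenvalues in which all small sets expand are a standard obstruction to convex relaxations [17, 18]. The use of expansion to bound hash collisions comes from lower bounds for locality-sensitive hashing [19]. Random partitions were used to represent kernels in [20]. We know of no earlier classification guarantee for SSL-HSIC.

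### 2.2 Hilbert-Schmidt Independence Criterion (HSIC)

An image $Y$ is drawn at random, and two views $X,X'$ are drawn independently from its augmentation distribution. We write $\mathbb P_{\rm pos}$ and $\mathbb E_{\rm pos}$ for this pair, and $\mu$ for the law of one view. Expectations without a subscript are over independent draws from $\mu$.

A measurable encoder maps $x$ to a unit vector $z=f(x)\in\mathbb R^d$, where $d\ge2$. As in [1], we use the inverse multiquadric (IMQ) kernel with bandwidth $c>0$,
$$k(z,z')=\big(1+\|z-z'\|^2/c^2\big)^{-1/2},$$
and also regard it as a function of $(x,x')$. Put
$$u(x)=\mathbb E\,k(x,X'),\qquad \bar u=\mathbb E\,k,\qquad \bar k(x,x')=k(x,x')-u(x)-u(x')+\bar u .$$
With the scaling of [1], the two HSIC terms [14] are
$$\mathrm{HSIC}(Z,Y)=\mathbb E_{\rm pos}k-\bar u,\qquad \mathrm{HSIC}(Z,Z)=\mathbb E\,\bar k^2=:s^2,$$
and the SSL-HSIC loss is
$$\mathcal L(f,c)=-\mathrm{HSIC}(Z,Y)+\gamma s .$$
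Centering is an orthogonal projection, so $s\le\|k-b\|_2$ for every constant $b$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 Classification with kernel dependence maximization

Let $\ell(x)\in\{1,\dots,m\}$ be a labeling whose class masses $p_i$ lie in $[1/(2m),\,2/m]$. Write $\ell,\ell'$ for the labels of $X,X'$, and put
$$\varepsilon=\mathbb P_{\rm pos}(\ell\ne\ell'),\qquad \sigma^2=\sum_ip_i^2\in[1/m,\,2/m].$$

**Connectivity.** The labeling has connectivity $h\in(0,1-\varepsilon]$ if, for every $g\in L^2(\mu)$,
$$\tfrac12\,\mathbb E_{\rm pos}\big[(g(X)-g(X'))^2;\ \ell=\ell'\big]\ \ge\ h\,\mathbb E\,\mathrm{Var}(g(X)\mid\ell).\tag{1}$$
This is a within-class spectral gap. It allows most positive pairs to change label.

**Leakage.** A *leakage profile* is a bounded, concave, nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that every finite family of disjoint measurable sets $S_j$ satisfies
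$$\sum_j\mathbb P_{\rm pos}(X,X'\in S_j,\ \ell\ne\ell')\ \le\ \psi\Big(\sum_j\mu(S_j)^2\Big).\tag{2}$$
The constant $\psi\equiv\varepsilon$ is always a leakage profile. Smaller profiles exist when label-changing pairs rarely stay in a small set. Define
$$\Psi(x)=\int_1^\infty\psi(R^2x^2)\,\frac{dR}{R^2},\qquad \Psi_d(x)=\min\Big\{\Psi(\sqrt d\,x),\ \Psi(x)+x\sqrt d\log d\Big\}.$$

**Evaluation.** Draw one example $E_j$ from each class and predict
$$\hat\ell(x)=\arg\max_j\,\langle f(x),f(E_j)\rangle .$$
Let $\mathrm{err}(f)$ be the error of this linear classifier, averaged over the examples.

We compare encoders with the benchmark
$$\mathcal L_0=-(1-\varepsilon)+\sigma^2+\gamma\sigma .$$
Suppose an encoder sends the classes to distinct points, with $k\le\zeta$ between them. Then $\mathbb E_{\rm pos}k\ge1-\varepsilon$, $\bar u\le\sigma^2+\zeta$ and $s\le\sigma+\zeta$. Since $\zeta\to0$ as $c\to0$, we have $\inf_{f,c}\mathcal L\le\mathcal L_0$ in every dimension.

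**Theorem 3.1.** *Consider any augmentation distribution, and a labeling with connectivity $h$ and leakage profile $\psi$. Let $0<\gamma\le h\sqrt m/12$ and $\xi\ge0$. If $\mathcal L(f,c)\le\mathcal L_0+\xi$, then*
$$\mathrm{err}(f)\ \le\ C\,\frac{\sqrt m}{\gamma}\Big(\Psi_d(m^{-1/2})+\frac1m+\xi\Big).$$
*In particular, this holds for every encoder and bandwidth whose loss is within $\xi$ of the infimum.*

Take $\gamma=h\sqrt m/12$ and $\xi\le1/m$. The profile $\psi\equiv\varepsilon$ gives error $O((\varepsilon+1/m)/h)$, already in dimension two. More generally, let $\psi(\delta)=A\min(\delta,1)^\kappa$ with $0\le\kappa<1/2$. Then $\Psi(x)\le Ax^{2\kappa}/(1-2\kappa)$, so
$$\mathrm{err}(f)\le\frac{C}{(1-2\kappa)h}\left(\min\Big\{A\Big(\frac dm\Big)^{\kappa},\ \frac A{m^\kappa}+\sqrt{\frac dm}\log d\Big\}+\frac1m\right).\tag{3}$$
For $\kappa>0$, the error decreases polynomially in the number of classes. No method has a better rate.

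**Theorem 3.2.** *Fix $m\ge3$, $0<h\le1/4$, a profile $\psi$ and an integer $N$. Suppose a learner knows the augmentation distribution and may adaptively query the labels of $N$ views. For some distribution and labeling with connectivity $h$ and profile $\psi$, its expected error is at least*
$$\min\Big\{\frac18,\ \frac{\psi(1/m)}{64h}\Big\}.$$

Thus, for fixed $\kappa<1/2$ and $A\ge m^{\kappa-1}$, the minimax error is $\Theta(\min\{1,Am^{-\kappa}/h\})$. SSL-HSIC attains it in every fixed dimension, and also whenever $\sqrt d\log d\le Am^{1/2-\kappa}$. Both theorems are proved in Appendix B.

### 3.1 Separation from InfoNCE

With cosine similarity and temperature $\tau$, the population InfoNCE loss considered in [1] is
$$\mathcal L_{\rm NCE}(f)=-\tau^{-1}\mathbb E_{\rm pos}\langle Z,Z'\rangle+\mathbb E_X\log\mathbb E_{X'}e^{\langle Z,Z'\rangle/\tau}.$$

Consider the following *nuisance model*, with parameters $0<a<\rho<1$ and $n\ge3$. An image consists of a uniform class and an independent uniform vector $w\in S^{n-1}$. A view keeps the class with probability $\sqrt a$, and otherwise redraws it uniformly. Independently, it moves $w$ by Brownian motion on the sphere, for a time chosen so that $\mathbb E_{\rm pos}\langle w,w'\rangle=\rho$. The label of a view is its class coordinate.

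**Theorem 3.3.** *For all $m$ and $n$, the nuisance model has connectivity $a(1-\rho)$ and leakage profile $\min(\delta,1)^\kappa$, where $\kappa=(1-\rho)/(1+\rho)$. However, every minimizer of each of the following objectives is independent of the label:*

1. *InfoNCE in any output dimension at least $n$, provided $\tau^{-1}<(n-1)(\rho-\max\{a,\rho^2\})$.*
2. *Any loss $-\mathbb E_{\rm pos}\langle Z,Z'\rangle+\mathcal R(\mathrm{law}\ Z)$ over mean-zero encoders into $S^{n-1}$, where $\mathcal R$ has a finite minimum at the uniform law.*
3. *The spectral contrastive loss $-2\,\mathbb E_{\rm pos}\langle Z,Z'\rangle+\mathbb E\langle Z,Z'\rangle^2$ over unnormalized encoders of dimension at most $n$.*

Part 2 includes mean-zero InfoNCE at every temperature, because the uniform law minimizes its second term [13, Theorem 1]. The proof is in Appendix C.

For example, take $a=1/4$, $\rho=1/2$ and $n=d=128$. At every temperature $\tau\ge0.04$, every classifier on optimal InfoNCE features has error $1-1/m$. By (3), SSL-HSIC has error $O(m^{-1/3})$. A separation persists when label changes are arbitrarily rare, since we may take $a$ close to one and $\rho$ closer still.

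This is consistent with the expansion in [1], which compares the two losses using the same kernel. For cosine InfoNCE that kernel is linear. The advantage comes from the nonlinear kernel that SSL-HSIC actually uses.

### 3.2 Connection to clustering

Suppose $k$ is the indicator that two views fall in the same cell of a partition. Then (2) directly limits the reward available from label-changing pairs. The main step in our proof is that continuous IMQ embeddings gain little over partitions.

**Theorem 3.4.** *For every encoder and bandwidth,*
$$\Lambda:=\mathbb E_{\rm pos}[k;\ \ell\ne\ell']-\varepsilon\bar u\ \le\ C\,\Psi_d\Big(\sqrt{\mathrm{HSIC}(Z,Z)}\Big).$$

The proof, in Appendix A, overcomes two obstacles. First, centering hides a constant background of similarity from the regularizer. We show that this background is $O(\sqrt d\,s)$, unless the total kernel variance is itself that small. Second, rounding to a grid would lose a factor exponential in $d$. We round with random hyperplanes instead, and the heavy tail of the kernel absorbs the long-range collisions.

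### 3.3 The mini-batch estimator

Let $\widehat{\mathcal L}$ be the estimator of [1, Section 3.3 and Appendix C]. We compute it from $B\ge2$ independent images with $M\ge2$ views each, using fresh sets of $D$ random Fourier features.

**Proposition 3.5.** *For every encoder and bandwidth,*
$$|\mathbb E\widehat{\mathcal L}-\mathcal L|\le C(1+\gamma)(B^{-1/2}+D^{-1/2}).$$

Theorem 3.1 therefore covers approximate minimizers of the expected training objective, with twice this quantity added to $\xi$. The proof is in Appendix D.

## 4 Ablations

We now examine which parts of the loss Theorem 3.1 needs. In the nuisance model, $\mathcal L_0\ge-a+\gamma/\sqrt m$. A class-independent encoder with loss at most $-a$ therefore meets the benchmark while performing at chance.

**Regularization weight.** Take $\rho=1/4$, $a=1/50$ and $n=d$. Here $\kappa=3/5$ and $\Psi(x)\le6x$. For $\gamma\le h\sqrt m/12$, every encoder meeting the benchmark has error at most $C\sqrt d/\gamma$.

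Conversely, let $\gamma\le\sqrt d/50$, and take $z=w$ and $c=1$. Then $k=g(t)=(3-2t)^{-1/2}$ with $t=\langle w,w'\rangle$. The Taylor coefficients of $g$ are nonnegative, and each kernel $t^j$ contributes nonnegatively to $\mathrm{HSIC}(Z,Y)$. Hence $\mathrm{HSIC}(Z,Y)\ge g'(0)\rho>0.04$. Since $|g'|\le1$, we also have $s\le\|t\|_2=d^{-1/2}$. Thus $\mathcal L\le-a$, and the scale $\gamma\asymp\sqrt d$ is sharp.

**Kernel type.** Take $\rho=1/2$, $a=m^{-3/10}$ and $n=d=\lceil\log^2m\rceil$. For the IMQ kernel, (3) gives error $O(m^{-1/30})$.

Now use $z=w$ with the Gaussian kernel $e^{\beta(t-1)}$, where $\beta=\frac12\log m$. Jensen's inequality gives $\mathbb E_{\rm pos}k\ge m^{-1/4}$. The bound $\mathbb Ee^{\lambda t}\le e^{\lambda^2/(2n)}$ gives $\bar u,s\le\|k\|_2\le2m^{-1/2}$. For large $m$, it follows that $\mathcal L\le-a$ whenever $\gamma\le a\sqrt m$. For larger $\gamma$, a constant encoder meets the benchmark. So Theorem 3.1 is false for the Gaussian kernel.

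**Centering.** If the regularizer $s$ is replaced by $\|k\|_2$, Theorem 3.1 holds with $\Psi$ in place of $\Psi_d$ (Remark B.1). This modified loss has a guarantee that does not depend on the dimension.

## 5 Conclusions

Maximizing kernel dependence produces linearly separable classes. When the small-set exponent is below $1/2$, it does so at the minimax rate, including on distributions where InfoNCE discards the class entirely.

The results concern encoders with low loss, and we do not show that gradient descent finds them. They use a small or jointly optimized bandwidth, and a weight $\gamma$ that grows with the number of classes. The experiments of [1] use $\gamma=3$ and a separate bandwidth rule, so the regime identified here remains to be tested. For $\kappa\ge1/2$, our upper and lower bounds do not match.

# Appendices

## A Kernel dependence and partitions

We rescale the features by $1/c$. They then lie in a bounded subset of $\mathbb R^d$, and $k=(1+r^2)^{-1/2}$ with $r=\|z-z'\|$. Let $\phi$ be the feature map of $k$. Its total variance is $1-\bar u$.

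The identity $\Psi(x)=x\int_x^\infty\psi(y^2)y^{-2}dy$ shows that $\Psi(x)/x$ is nonincreasing. Also, $\Psi$ is nondecreasing. Both properties pass to $\Psi_d$. Applying (2) to the whole space gives $\psi(1)\ge\varepsilon$. Hence, for $x,y>0$,
$$\Psi_d(x)\le\Psi_d(y)\max\{1,x/y\},\qquad \Psi(x)\ge\varepsilon\min\{1,x\}.\tag{4}$$

### A.1 What centering can hide

We use the following fact. If $k_1$ and $k-k_1$ are positive semidefinite kernels, then $\|\bar k_1\|_2\le\|\bar k\|_2$. Indeed, their centered integral operators are positive and ordered, so their Hilbert-Schmidt norms are ordered.

**Lemma A.1.** *If a closed ball of radius $R\ge1$ contains $Z$ with probability at least $1/4$, then*
$$\frac1R\,\mathbb E\big[1-(1+r^2/R^2)^{-1/2}\big]\le C\sqrt d\,s .$$

*Proof.* We have the mixture representation
$$(R^2+r^2)^{-1/2}=\int_0^\infty(\pi t)^{-1/2}e^{-tR^2}e^{-tr^2}dt.\tag{5}$$
It shows that $k_R(z,z')=R^{-1}k(z/R,z'/R)$ and $k-k_R$ are positive semidefinite. By the fact above and rescaling, it suffices to treat $R=1$. We center the ball at the origin and define
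$$F(z)=(F_0(z),F_1(z))=\Big((1+\|z\|^2)^{-1/2},\ z(1+\|z\|^2)^{-3/2}\Big)\in\mathbb R^{d+1}.$$

First, $k-\langle F,F\rangle$ is positive semidefinite. To see this, let $t$ have density $(\pi t)^{-1/2}e^{-t}$, so that $\mathbb E[2t]=1$. Expand $e^{2t\langle z,z'\rangle}$ in (5) and keep the first two terms. For any points $z_i$ and real $\alpha_i$,
$$\sum_{ij}\alpha_i\alpha_jk(z_i,z_j)\ge\mathbb E_t\Big(\sum_i\alpha_ie^{-t\|z_i\|^2}\Big)^2+\mathbb E_t\,2t\Big\|\sum_i\alpha_iz_ie^{-t\|z_i\|^2}\Big\|^2\ge\Big\|\sum_i\alpha_iF(z_i)\Big\|^2 .$$
The last step is Jensen's inequality, applied to the law of $t$ and to that law weighted by $2t$. Consequently,
$$\operatorname{tr}\operatorname{Cov}F(Z)\le\sqrt{d+1}\,\|\operatorname{Cov}F(Z)\|_{\rm HS}\le\sqrt{d+1}\,s.\tag{6}$$

Second, for $\|z'\|\le1$ and every $z$,
$$1-k(z,z')\le C\|F(z)-F(z')\|^2.\tag{7}$$
If $\|z\|\ge2$, this holds because $F_0(z')-F_0(z)\ge2^{-1/2}-5^{-1/2}>1/4$. If $\|z\|\le2$, use $1-k\le r^2/2$ and $z=F_1(z)/F_0(z)^3$. The map $(b_0,b_1)\mapsto b_1/b_0^3$ has an absolute Lipschitz constant on the convex set $\{b_0\ge5^{-1/2},\ \|b_1\|\le1\}$.

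For every $z'$, the variance satisfies $1-\bar u\le\mathbb E\|\phi(Z)-\phi(z')\|^2=2\,\mathbb E[1-k(Z,z')]$. Average over an independent $Z'$ conditioned to lie in the ball, and apply (7). This gives
$$1-\bar u\le C\,\mathbb E\|F(Z)-F(Z')\|^2=2C\operatorname{tr}\operatorname{Cov}F(Z).$$
The result follows from (6). ∎

Put $v(x)=u(x)-\bar u/2$, so that $k(x,x')=\bar k(x,x')+v(x)+v(x')$.

**Lemma A.2.** *Either $1-\bar u\le C\sqrt d\,s$ or $\|v\|_2\le C\sqrt d\,s$.*

*Proof.* Let $R$ be the smallest of $1,2,4,\dots$ for which some closed ball of radius $R$ has mass at least $1/4$. If $R=1$, Lemma A.1 gives the first alternative.

Otherwise, every ball of radius $R/2$ has mass below $1/4$. Then $\mathbb P(r>R/2)\ge3/4$, and Lemma A.1 gives $1/R\le C\sqrt d\,s$.

Draw independent views $X_1,X_2,X_3$. Let $\mathcal E$ be the event that all three feature distances exceed $R/2$. It has conditional probability at least $1/4$ given $X_1$. On $\mathcal E$, we have $|v_i+v_j|\le2/R+|\bar k_{ij}|$ for $i\ne j$. Since
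$$2v_1=(v_1+v_2)+(v_1+v_3)-(v_2+v_3),$$
we obtain $\|v\|_2\le\|2v_1\mathbf 1_{\mathcal E}\|_2\le6/R+3s\le C\sqrt d\,s$. ∎

### A.2 Rounding by random hyperplanes

**Lemma A.3.** *For every measurable set $S$ of views and every $R>0$,*
$$\mathbb P_{\rm pos}(r\le R,\ X,X'\in S,\ \ell\ne\ell')\le e\,\psi\big(\mathbb E[e^{-r/R};\ X,X'\in S]\big).$$

*Proof.* In a stationary isotropic Poisson hyperplane process, the number of hyperplanes crossing a segment is Poisson with mean proportional to its length [21]. Choose the intensity so that this mean is $r/R$. Two points then share a cell with probability $e^{-r/R}$, and only finitely many cells meet the bounded range of the encoder.

Apply (2) to the preimages of these cells, intersected with $S$. Averaging over the process and using concavity of $\psi$ gives
$$\mathbb E_{\rm pos}[e^{-r/R};\ X,X'\in S,\ \ell\ne\ell']\le\psi\big(\mathbb E[e^{-r/R};\ X,X'\in S]\big).$$
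Finally, $\mathbf 1\{r\le R\}\le e\cdot e^{-r/R}$. ∎

### A.3 Proof of Theorem 3.4

Under the first alternative of Lemma A.2,
$$\Lambda\le\varepsilon(1-\bar u)\le C\varepsilon\min\{1,\sqrt d\,s\}\le C\Psi_d(s),$$
by (4) and $d\ge2$.

Assume the second alternative. Then $\|k\|_2\le s+2\|v\|_2\le C\sqrt d\,s$, and in particular $s>0$. Let $T(R)=\mathbb P_{\rm pos}(r\le R,\ \ell\ne\ell')$. Since $k\ge1/R$ implies $r\le R$,
$$\Lambda\le\mathbb E_{\rm pos}[k;\ \ell\ne\ell']\le\int_1^\infty T(R)\,\frac{dR}{R^2}.\tag{8}$$
We have $r\ge1/k-1$, and $e^{-1/y}\le y^2$ for all $y>0$. Thus, for $R\ge1$,
$$e^{-r/R}\le e\cdot e^{-1/(Rk)}\le eR^2k^2.\tag{9}$$

*First bound.* Apply Lemma A.3 to the whole space. With (8) and (9), this gives
$$\Lambda\le e\,\Psi(\sqrt e\,\|k\|_2),\tag{10}$$
which is at most $C\Psi(\sqrt d\,s)$.

*Second bound.* Let $y_0=1/(3\sqrt d\log d)$, which is less than $1/e$. For $R\ge1$ with $y=Rs\le y_0$, put
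$$b=\frac1{8R\log(1/y)},\qquad S=\{x:|v(x)|\le b\}.$$
On $S\times S$ we have $k\le\max\{2|\bar k|,4b\}$. Therefore
$$e^{-1/(Rk)}\le4R^2\bar k^2+e^{-1/(4Rb)}=4R^2\bar k^2+y^2 .$$
Both views have law $\mu$, so Lemma A.3, (9) and Chebyshev's inequality give
$$T(R)\le e\,\psi(5ey^2)+2\|v\|_2^2/b^2\le e\,\psi(5eR^2s^2)+Cd\,y^2\log^2(1/y).$$
For $R>y_0/s$, use $T(R)\le1$. Substituting into (8),
$$\Lambda\le e\,\Psi(\sqrt{5e}\,s)+Cds\int_0^{y_0}\log^2(1/y)\,dy+\frac s{y_0}\le C\Psi(s)+Cs\sqrt d\log d .$$
The smaller of the two bounds is at most $C\Psi_d(s)$. ∎

## B Classification error

### B.1 Proof of Theorem 3.1

Define
$$W=\sum_ip_i\,\mathbb E[1-k\mid\ell=\ell'=i],\qquad s_0^2=\mathbb E[\bar k^2;\ \ell=\ell'],\qquad s_1^2=\mathbb E[\bar k^2;\ \ell\ne\ell'].$$
Thus $W$ is the within-class variance of $\phi(Z)$, and $s^2=s_0^2+s_1^2$. Put $\theta=\gamma\sigma$. The assumption on $\gamma$ gives $\theta\le h/8$.

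**Step 1: comparison with the benchmark.** Splitting positive pairs according to their labels gives the identity
$$\mathcal L=-(1-\varepsilon)+\mathbb E_{\rm pos}[1-k;\ \ell=\ell']+(1-\varepsilon)\bar u-\Lambda+\gamma s .$$
Apply (1) to each coordinate of $\phi$ and sum. This shows that the second term is at least $hW$. Also, $1-\varepsilon\ge h$. By $\mathcal L\le\mathcal L_0+\xi$, Theorem 3.4 and (4),
$$h(W+\bar u)+\gamma s\le\theta+\eta\max\{1,s/\sigma\},\qquad\text{where }\eta=\sigma^2+\xi+C\Psi_d(\sigma).\tag{11}$$

Since $m^{-1/2}\le\sigma\le\sqrt2\,m^{-1/2}$, it suffices to prove $\mathrm{err}(f)\le C\eta/\theta$. We may assume $\eta\le\theta/2$. Then (11) implies $s\le2\sigma$, so its right-hand side is at most $\theta+2\eta$.

**Step 2: same-class pairs account for almost all of the regularizer.** By Cauchy-Schwarz,
$$\sigma s_0\ge\mathbb E[\bar k;\ \ell=\ell']\ge\mathbb E[k-u(X)-u(X');\ \ell=\ell']\ge\sigma^2-(W+2\bar u)\max_ip_i .$$
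As $\max_ip_i\le2\sigma^2$ and $\theta\le h/8$, this gives
$$\gamma s_0\ge\theta-4\theta(W+\bar u)\ge\theta-\tfrac h2(W+\bar u).$$
Moreover, $s_1^2=(s-s_0)(s+s_0)\le4\sigma(s-s_0)$. Substituting both bounds into (11),
$$\frac h2(W+\bar u)+\frac{\theta s_1^2}{4\sigma^2}\le2\eta .$$
Therefore
$$W+\bar u\le\frac\eta{2\theta},\qquad ms_1^2\le\frac{16\eta}\theta.\tag{12}$$

**Step 3: the classifier.** On the sphere, $\hat\ell(x)$ maximizes $k(x,E_j)$. Suppose that $k(x,E_j)>1/2$. The rescaled features of $x$ and $E_j$ are then at distance less than $2$. The function $1/k=\sqrt{1+r^2}$ is at least one and is $1$-Lipschitz in each feature. Hence $k(E_j,\cdot)\le3k(x,\cdot)$, and so $u(E_j)\le3u(x)$. If also $u(x)\le1/16$, then
$$\bar k(x,E_j)\ge\tfrac12-4u(x)\ge\tfrac14 .$$

An error at $X$ therefore requires one of three events:

- $k(X,E_{\ell(X)})\le1/2$, which has probability at most $2W$.
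- $u(X)>1/16$, which has probability at most $16\bar u$.
- $\bar k(X,E_j)\ge1/4$ for some $j\ne\ell(X)$, which has probability at most $16s_1^2/\min_jp_j\le32ms_1^2$.

Each estimate is Markov's inequality, with a union bound in the third. By (12), $\mathrm{err}(f)\le520\,\eta/\theta$. ∎

**Remark B.1.** Inequality (10) holds for every encoder and does not use Lemma A.2. For the regularizer $\|k\|_2$, repeat the proof with $k$ in place of $\bar k$ and (10) in place of Theorem 3.4. All the inequalities remain valid, and $\Psi$ replaces $\Psi_d$. The bound $\inf\mathcal L\le\mathcal L_0$ is also unchanged.

### B.2 Proof of Theorem 3.2

Let $q=\min\{1/2,\ \psi(1/m)/(16h)\}$. For each $i\in\mathbb Z_m$, create a *core* view $t_i$ of mass $(1-q)/m$. Also create a set $F_i$ of $J\ge2N$ *fringe* views, each of mass $q/(mJ)$. The core $t_i$ has label $i$. Each $x\in F_i$ independently receives label $i$ or $i+1$ with equal probability. Every class then has mass in $[1/(2m),2/m]$.

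For each $x\in F_i$ and $t\in\{t_i,t_{i+1}\}$, create an image of probability $4h\mu(x)$ whose view is uniform on $\{x,t\}$. These images use mass $4h\mu(x)\le\mu(x)$ at a fringe view, and $4hq/m\le(1-q)/m$ at a core. Assign the remaining mass to images with a single possible view. This distribution does not depend on the labels, and
$$\mathbb P_{\rm pos}(x,t)=\mathbb P_{\rm pos}(t,x)=h\mu(x).$$

*Connectivity.* The left-hand side of (1) equals $h\sum_x\mu(x)(g(x)-g(t_{\ell(x)}))^2$. This is at least $h\,\mathbb E\,\mathrm{Var}(g\mid\ell)$. Also, $1-\varepsilon=1-2hq\ge h$.

*Leakage.* Suppose a disjoint family covers $j$ cores. Every label-changing pair contains a core, so the left-hand side of (2) is at most $4hqj/m$. The sum of squared masses is at least $j/(4m^2)$. By concavity and nonnegativity,
$$\psi\Big(\frac j{4m^2}\Big)\ge\frac j{4m}\,\psi(1/m)\ge\frac{4hqj}m .$$

Every labeling in the construction is thus admissible. After $N$ queries, at least half of the fringe labels are unqueried, and each is still uniform on two values. The error averaged over labelings is at least $q/4$, so some labeling attains this bound. ∎

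## C The nuisance model

We prove Theorem 3.3. Let $H_t$ be the heat semigroup on $S^{n-1}$. Its eigenvalue on spherical harmonics of degree $j$ is $e^{-tj(j+n-2)}$. Choose $t$ with $e^{-t(n-1)}=\rho$. The positive-pair operator on $L^2(\mu)$ is
$$P=(aI+(1-a)\Pi)\otimes H_t,$$
where $\Pi$ averages over the class.

Let $V$ be the space of linear functions of $w$. Then $P$ acts as $1$ on constants and as $\rho$ on $V$. All its other eigenvalues lie in $[0,\lambda]$, where $\lambda=\max\{a,\rho^2\}<\rho$.

**Connectivity and leakage.** The component $aI\otimes H_t$ preserves the class and gives (1) with $h=a(1-\rho)$. This is at most $1-\varepsilon$.

Hypercontractivity on the sphere [22] states that $\|H_{t/2}g\|_2\le\|g\|_{1+\rho}$. Apply it to $g(w)=\mathbb P(X\in S\mid w)\in[0,1]$. This gives
$$\mathbb P_{\rm pos}(X,X'\in S,\ \ell\ne\ell')\le\langle g,H_tg\rangle\le\mu(S)^{2/(1+\rho)}=\mu(S)^{1+\kappa}.$$
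For disjoint sets, Hölder's inequality gives $\sum_j\mu(S_j)^{1+\kappa}\le(\sum_j\mu(S_j)^2)^\kappa$, which is (2).

**Part 1.** Put $\beta=1/\tau$, $G=\langle f(x),f(x')\rangle$ and $G_0=\langle w,w'\rangle$. The encoder $f_0(x)=w$, padded with zeros, has Gram kernel $G_0$.

Let $Q$ be the pair law with density proportional to $e^{\beta G_0}$ relative to $\mu\otimes\mu$. By rotation invariance, its marginals are $\mu$. Its operator is positive semidefinite, fixes constants, and acts on $V$ as the scalar $q=\mathbb E_QG_0$.

Under $Q$, the density of $G_0$ at $y\in[-1,1]$ is proportional to $e^{\beta y}(1-y^2)^{(n-3)/2}$. Integration by parts gives $(n-1)q=\beta\,\mathbb E_Q[1-G_0^2]\le\beta$. The assumption on $\tau$ therefore implies $\rho-q>\lambda$.

Jensen's inequality under $Q(\cdot\mid x)$ gives
$$\log\mathbb E_{X'}e^{\beta G}\ge\log\mathbb E_{X'}e^{\beta G_0}+\beta\,\mathbb E_Q[G-G_0\mid x].$$
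Writing $f^{(j)}$ for the coordinates of $f$, we obtain
$$\mathcal L_{\rm NCE}(f)-\mathcal L_{\rm NCE}(f_0)\ge\beta\Big(\rho-q-\sum_j\big\langle f^{(j)},(P-Q)f^{(j)}\big\rangle\Big).$$
The operator $P-Q$ equals $\rho-q$ on $V$ and is at most $\lambda$ on $V^\perp$. Since $\sum_j\|f^{(j)}\|_2^2=1$, the right-hand side is nonnegative. It is positive unless every coordinate lies in $V$. Hence every minimizer is a function of $w$ alone, and $w$ is independent of the label.

**Part 2.** For a mean-zero unit-norm encoder, $\mathbb E_{\rm pos}\langle Z,Z'\rangle\le\rho$, with equality only if all coordinates lie in $V$. The encoder $z=w$ attains equality and also minimizes $\mathcal R$. Every minimizer must therefore attain equality.

**Part 3.** Up to a constant, the loss is the squared Hilbert-Schmidt distance between the Gram operator of the encoder and $P$. By the Eckart-Young theorem, a best approximation of rank at most $n$ has its range in the span of the constants and $V$. The coordinates of the encoder lie in that range. ∎

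## D Estimation

We prove Proposition 3.5. The estimator of $\mathrm{HSIC}(Z,Y)$ averages $k$ over distinct views of the same image, and subtracts the average over all pairs in the batch. The first average is unbiased. In the second, a fraction $1/B$ of the pairs share an image, so its bias is at most $1/B$. Fourier features do not change these expectations.

Let $\Sigma$ be the covariance operator of $\phi(Z)$, so that $\|\Sigma\|_{\rm HS}=s$. Let $\widehat\Sigma$ be the empirical covariance over the $BM$ views. The empirical first and second moments are averages of $B$ independent terms of norm at most one. Each therefore has mean error at most $B^{-1/2}$, and
$$\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}\le3B^{-1/2}.$$

The estimated regularizer is $\frac{BM}{BM-1}\sqrt U$, where $U=D^{-2}\sum_{j,l}b_{jl}^2$. Here $b_{jl}$ is the batch covariance between the $j$th feature of one set and the $l$th feature of an independent set. Each feature is bounded by $\sqrt2$, so $|b_{jl}|\le2$.

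Condition on the batch. Then $\mathbb EU=\|\widehat\Sigma\|_{\rm HS}^2$. Two summands are independent unless they share $j$ or share $l$, so
$$\mathrm{Var}\,U\le\frac2D\,\mathbb E\,b_{11}^4\le\frac8D\,\mathbb EU .$$
If $\mathbb EU>0$, the inequality $|\sqrt U-\sqrt{\mathbb EU}|\le|U-\mathbb EU|/\sqrt{\mathbb EU}$ gives $\mathbb E|\sqrt U-\sqrt{\mathbb EU}|\le\sqrt{8/D}$. If $\mathbb EU=0$, the same bound is trivial. Finally, the prefactor $BM/(BM-1)$ changes the regularizer by at most $C/B$. Adding these errors proves the proposition. ∎
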